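\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\texttt{SAROS}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Block-wise Sequential Learning\\ over Implicit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Burashnikova et al.~\cite{B22} for $\SO_b$, which trains a recommender system by gradient steps on dependent blocks of user feedback. We give a proof in which the bias of the block gradients enters through a single nonnegative number that is discarded at once. It shows that, for a smooth and possibly non-convex loss, the usual bound for unbiased stochastic gradient descent holds unchanged for all step sizes up to $1/\beta$. This improves both bounds of the theorem for the best iterate. As printed, the first bound restricts the minimum to the initial iterate of each user, a claim that the original proof does not address. We show that this form is false on the stated range of step sizes, and we prove it on a smaller range that is optimal up to an absolute constant.
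\end{abstract}

\section{Introduction}

The paper gives a simpler convergence analysis of $\SO_b$, a sequential method for learning to rank from clicks. The method was first studied for convex losses in \cite{B19}. Its $O(1/\sqrt N)$ rate over $N$ users for non-convex losses is Theorem~1 of \cite{B21,B22}. The proof there adapts the analysis of stochastic gradient descent in \cite{GL13,Lan20}. It splits each block gradient into the true gradient and an error, estimates the resulting cross term, and carries a weight depending on the bias and the step size through the summation. A second chain of estimates then removes these weights.

We show that this bookkeeping is unnecessary. Both parts of the assumption of \cite{B22} can be expressed through one quantity, and only its sign matters. What remains is the standard smoothness inequality and a telescoping sum, as in \cite{GL13}. The complete proof is in Section~\ref{sec:conv}. Section~\ref{sec:init}, on which that proof does not depend, settles a discrepancy between the printed statement of \cite{B22} and the one derived there.

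\section{Framework and Problem Setting}

\subsection{Learning Objective}

A user $u$ has a set $\mathcal I_u^+$ of clicked items and a set $\mathcal I_u^-$ of unclicked ones. With $\ell_{u,i,i'}(\omega)$ the loss of the weights $\omega$ on a pair of items, the objective is
\[
\calL(\omega)=\E_u\bigg[\frac{1}{|\mathcal I_u^+||\mathcal I_u^-|}
\sum_{i\in\mathcal I_u^+}\sum_{i'\in\mathcal I_u^-}\ell_{u,i,i'}(\omega)\bigg].
\]
We take $\calL$ to be bounded below. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz in the Euclidean norm. This property passes from $\ell$ to the average $\calL$, and integrating the gradient along a segment gives
\begin{equation}\label{eq:smooth}
2\big(\calL(\omega-\eta d)-\calL(\omega)\big)\le
-2\eta\langle\nabla\calL(\omega),d\rangle+\beta\eta^2\|d\|^2 .
\end{equation}

\subsection{Algorithm \SO{}}

The feedback of user $u$ is cut into $n_u$ blocks $\calB_u^t$, $0\le t<n_u$, each made of a run of unclicked items and the clicks that end it. Only users with $1\le b\le n_u\le B$ are retained, and we number them $1,\dots,N$. Let $\hat\calL_{\calB_u^t}$ be the average of $\ell_{u,i,i'}$ over the clicked--unclicked pairs of a block. From a given $\omega_1^0$ and given step sizes $\eta_u>0$, $\SO_b$ computes
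\[
\omega_u^{t+1}=\omega_u^t-\eta_u d_u^t,\qquad
d_u^t=\nabla\hat\calL_{\calB_u^t}(\omega_u^t),\qquad
\omega_{u+1}^0=\omega_u^{n_u}.
\]
We write $g_u^t=\nabla\calL(\omega_u^t)$ and $\Delta=\calL(\omega_1^0)-\inf\calL$.

The counts $n_u$ may be fixed numbers, as in the formulas of \cite{B22}, or random. To cover both cases, let $\bar n_u=\E n_u$, and let $\E_{u,t}$ be the expectation given that block $(u,t)$ exists, that is, given $t<n_u$. Blocks that almost surely do not exist are ignored. For fixed counts, $\bar n_u=n_u$ and $\E_{u,t}=\E$.

\subsection{Convergence Analysis}\label{sec:conv}

We work under the hypothesis of \cite{B22} in averaged form.

\begin{assumption}\label{ass}
There are $\sigma>0$ and $a\in[0,1/2)$ such that, for all $u$ and $t$,
\begin{enumerate}
\item $\E_{u,t}\|g_u^t-d_u^t\|^2\le\sigma^2$,
\item $\big|\E_{u,t}\langle g_u^t,\,g_u^t-d_u^t\rangle\big|\le a^2\,\E_{u,t}\|g_u^t\|^2$.
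\end{enumerate}
\end{assumption}

In \cite{B22} the second condition is required for each user at the current weights, which implies ours by averaging. Since $\nabla\calL$ is Lipschitz, the first condition shows by induction that the iterates are square integrable. All expectations below are therefore finite.

\begin{theorem}\label{thm}
Suppose that $\ell$ is $\beta$-smooth, that $b\le n_u\le B$ almost surely, and that Assumption~\ref{ass} holds. If $\eta_u\le1/\beta$ for all $u$, then
\begin{equation}\label{eq:main}
\min_{u,t}\E_{u,t}\|g_u^t\|^2\le\frac{R}{\sum_{u=1}^N\bar n_u\eta_u},
\qquad\text{where}\quad
R=2\Delta+\beta\sigma^2\sum_{u=1}^N\bar n_u\eta_u^2 .
\end{equation}
For the constant step size $\eta_u=c/\sqrt N\le1/\beta$, both $\min_{u,t}\E_{u,t}\|g_u^t\|^2$ and $\E\min_{u,t}\|g_u^t\|^2$ are at most
\begin{equation}\label{eq:rate}
\frac{2\Delta/c+\beta c\sigma^2B}{b\sqrt N}.
\end{equation}
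\end{theorem}

\begin{proof}
Consider one update $\omega^+=\omega-\eta d$, omitting the indices $u,t$ (also on $\E_{u,t}$), and put
\[
q=\E\big[2\langle g,d\rangle-\|g\|^2\big]=\E\big[\|d\|^2-\|g-d\|^2\big].
\]
The two parts of Assumption~\ref{ass} give $\E\|d\|^2\le\sigma^2+q$ and $q\ge(1-2a^2)\E\|g\|^2\ge0$. By \eqref{eq:smooth},
\begin{equation}\label{eq:step}
2\,\E\big[\calL(\omega^+)-\calL(\omega)\big]\le-\eta\big(\E\|g\|^2+q\big)+\beta\eta^2\big(\sigma^2+q\big).
\end{equation}
As $\beta\eta^2\le\eta$, we may delete both occurrences of $q$. Now sum over the blocks, each weighted by the probability that it exists. The losses telescope, leaving
\begin{equation}\label{eq:sum}
\E\sum_{u=1}^N\sum_{t<n_u}\eta_u\|g_u^t\|^2\le R .
\end{equation}
A minimum is at most a weighted mean, which gives \eqref{eq:main}. For a constant step $\eta$, the left side of \eqref{eq:sum} is at least $bN\eta$ times either of the two minima, and $R\le2\Delta+\beta\sigma^2BN\eta^2$. This gives \eqref{eq:rate}.
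\end{proof}

\paragraph{Relation to the original statement.}
The first bound of \cite[Theorem~1]{B22} assumes $\eta_u\le1/(B\beta)$, and its right side is
\begin{equation}\label{eq:orig}
\frac{R}{\sum_{u=1}^N\bar n_u\eta_uz_u},
\qquad z_u=1-a^2-\beta\eta_u\big(\tfrac12-a^2\big)\in\big[\tfrac12,1\big].
\end{equation}
This is at least the right side of \eqref{eq:main}. The second bound is \eqref{eq:rate} multiplied by $2/(1-4a^2)$. Theorem~\ref{thm} thus implies both, and its constants do not deteriorate as $a\to1/2$. In three places we have read the printed statement according to its proof.
\begin{itemize}
\item The first numerator is printed with $\calL(\omega_u^0)$, where $u$ is an unbound index. The proof has the optimal value of $\calL$ there, as we do.
\item The second bound is printed without the expectation taken in its proof, and it needs one. Let $b=B=1$, $\calL(x)=x^2/2$ and $\omega_1^0=1$, with block losses $x^2/2\pm x$ whose signs are independent and fair. With probability $2^{-N}$ the iterate never moves.
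\item The first minimum is printed over the initial iterates $\omega_u^0$ only, whereas the proof bounds the minimum over all $\omega_u^t$. Section~\ref{sec:init} shows that the printed version is false in general and determines the step sizes for which it holds, up to a constant factor.
\end{itemize}

\paragraph{Relation to other analyses.}
The general results on biased gradients in \cite{BCN18} and \cite[Theorem~3]{DMSR23} bound $\E\langle g,d\rangle$ and $\E\|d\|^2$ separately in terms of $\|g\|^2$. With the constants supplied by Assumption~\ref{ass}, their step-size condition becomes $\beta\eta\le(1-a^2)/(1+2a^2)$, which does not cover the theorem. The analysis of \cite{AS20} bounds the norm of the bias. That norm can equal $\sigma$ here, so it leaves an error that does not vanish with $N$.

Rewriting the inner product in \eqref{eq:smooth} through squared norms is a familiar device, used for instance in \cite{AS20,LBZR21}. Discarding the resulting multiple of $\|d\|^2$ would leave an error $\eta\sigma^2$ per step. We discard the same multiple of $\|d\|^2-\|g-d\|^2$ instead, which leaves only $\beta\eta^2\sigma^2$. The condition $q\ge0$ that permits this says that, in mean square, the block gradient is no farther from the true gradient than from zero.

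\section{Results for the Initial Iterates}\label{sec:init}

We now examine the inequality
\begin{equation}\label{eq:init}
\min_{1\le u\le N}\E\|g_u^0\|^2\le C\,\frac{R}{\sum_{u=1}^N\bar n_u\eta_uz_u},
\end{equation}
which \cite{B22} states with $C=1$ for $\eta_u\le1/(B\beta)$. As in that paper, users are drawn independently and are not influenced by the weights, so $n_u$ is independent of $\omega_u^0$.

\paragraph{Upper bound.}
It suffices to control how far the gradient drifts while one user is processed. Such drift estimates are customary for local and sequential gradient methods; see, for example, \cite{LL23}.

\begin{proposition}\label{prop:up}
Under the hypotheses of Theorem~\ref{thm}, inequality \eqref{eq:init} holds with $C=1$ if $B=1$ or if all $\eta_u\le1/(10B^2\beta)$. It holds with $C=B+2$ if all $\eta_u\le1/(B\beta)$.
\end{proposition}

\begin{proof}
Let $\theta=\beta\max_u\eta_u$ and $m=B(B-1)/2$. For an array $X=(X_u^t)$ define the weighted $L^2$ norm
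\[
\|X\|_*^2=\E\sum_u\sum_{t<n_u}\eta_uz_u\|X_u^t\|^2 .
\]
In \eqref{eq:step}, use $q\ge(1-2a^2)\E\|g\|^2$ in place of $q\ge0$. Since $1+(1-\beta\eta_u)(1-2a^2)=2z_u$, summation gives $\|g\|_*^2\le R/2$, which is also the intermediate estimate of \cite{B22}.

By smoothness and the Cauchy--Schwarz inequality,
$\|g_u^t-g_u^0\|^2\le t\sum_{s<n_u}\|\beta\eta_ud_u^s\|^2$, and $\sum_{t<n_u}t\le m$. Write $g^0$ for the array with entries $g_u^0$, and $\eta X$ for the one with entries $\eta_uX_u^t$. Then
\[
\|g-g^0\|_*\le\sqrt m\,\|\beta\eta d\|_*\le\sqrt m\,\big(\theta\|g\|_*+\sqrt{\theta R}\big),
\]
because $\|\beta\eta(d-g)\|_*^2\le\beta^2\sigma^2\sum_u\bar n_u\eta_u^3\le\theta R$. By independence and the triangle inequality,
\[
\sum_u\bar n_u\eta_uz_u\E\|g_u^0\|^2=\|g^0\|_*^2\le C_0R,
\qquad C_0=\Big(\frac{1+\theta\sqrt m}{\sqrt2}+\sqrt{\theta m}\Big)^2 .
\]
If $B=1$ or $\theta\le1/(10B^2)$, then $\theta\sqrt m\le\theta m\le1/20$ and $C_0<1$. If $\theta\le1/B$, then
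$C_0\le(1+\theta\sqrt m)^2+2\theta m\le3+(B-1)$.
\end{proof}

In particular, with $\eta_u=c/\sqrt N$, inequality \eqref{eq:init} holds with $C=1$ once $N\ge(10cB^2\beta)^2$.

\paragraph{Counterexample.}
The order $1/(B^2\beta)$ cannot be improved. Assumption~\ref{ass} allows a systematic error orthogonal to the gradient, and such an error can return the weights to a steep point at the end of every user's updates.

\begin{proposition}\label{prop:down}
Let $B\ge12000$ be even, $12000/B^2\le\eta\le1/B$, $N\ge1000/(B\eta)$ and $a\in[0,1/2)$. There is a deterministic instance with $\beta=1$, $n_u=B$ and $\eta_u=\eta$ that satisfies Assumption~\ref{ass} and violates \eqref{eq:init} with $C=1$.
\end{proposition}

\begin{proof}
On $\mathbb R^2$ let $F(x,y)=x^2/2+\rho(y)$, where $\rho(y)=y^2/2$ for $|y|\le1$ and $\rho(y)=|y|-1/2$ otherwise. This function is $1$-smooth, its minimum is $0$, and $\nabla F(x,y)=(x,1)$ for $y\ge1$. Set $x_t=6\,|1-2t/B|$ for $0\le t\le B$, and for $t<B$ set
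\[
s_t=\frac{x_t-x_{t+1}}{\eta}=\pm\frac{12}{B\eta},\qquad e_t=(s_t-x_t)\,(1,-x_t).
\]
Give all users the same $B$ blocks, block $t$ consisting of one unclicked item $i'_t$ and one clicked item $i_t$. Define the $1$-smooth losses
\[
\ell_{u,i_t,i'_r}(\omega)=F(\omega)+\lambda_{tr}\langle e_t,\omega\rangle,\qquad
\lambda_{tt}=1,\quad\lambda_{tr}=-\tfrac1{B-1}\ \ (r\ne t).
\]
Then $\calL=F$, and the gradient of block $t$ is $\nabla F+e_t$.

At a point $(x_t,y)$ with $y\ge1$, this block gradient equals $(s_t,\,1+x_t^2-s_tx_t)$. The update sends $x_t$ to $x_{t+1}$ and changes $y$ by at most $37\eta+72/B\le109/B$. A user who starts at $(6,y)$ with $y\ge110$ therefore stays in the region $y\ge1$ and finishes at $(6,y-D)$, where
\[
D=\eta\sum_{t<B}(1+x_t^2)-\sum_{t<B}x_t(x_t-x_{t+1})
=\eta\Big(13B+\frac{24}B\Big)-\frac{72}B\in(0,\,13B\eta].
\]
Here the second sum equals $\frac12\sum_{t<B}(x_t-x_{t+1})^2$ because $x_B=x_0$. Starting from $\omega_1^0=(6,ND+110)$, this description applies to all $N$ users. Hence $\|g_u^0\|^2=37$ for every $u$, and $\Delta\le13NB\eta+128$.

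At every iterate the error $e_t$ is orthogonal to $g_u^t=(x_t,1)$, and
\[
\|e_t\|^2\le37\Big(\frac{18}{B\eta}\Big)^2\le\frac{12000}{(B\eta)^2}=:\sigma^2 .
\]
So Assumption~\ref{ass} holds, and it holds under any conditioning because nothing is random. Finally, $\sigma^2\eta\le1$ and $z_u\ge3/4-\eta/2>0.74$. The right side of \eqref{eq:init} with $C=1$ is thus at most
\[
\frac{27NB\eta+256}{0.74\,NB\eta}\le\frac{27.256}{0.74}<37 .\qedhere
\]
\end{proof}

Since $\calL(\omega_1^0)-\calL(\omega_u^0)\le\Delta$, the example also refutes the inequality with its printed numerator, whichever index $u$ is meant. It concerns general smooth losses, as the theorem does, and makes no claim about the particular logistic loss used in the experiments of \cite{B22}.

\section{Conclusion}

This paper makes two points. First, the convergence of $\SO_b$ follows from a single one-step inequality in which the bias appears only through a term of favorable sign. Dropping that term gives the bound of unbiased stochastic gradient descent for all step sizes up to $1/\beta$, with no dependence on $a$. Second, the guarantee should be stated for the best of all iterates. For the initial iterates alone, the original bound holds for step sizes up to order $1/(B^2\beta)$ and can fail beyond that order.

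\end{document}
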